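# Leave-One-Out Counting: A Short Proof that $k$-DISCount is Conditionally Unbiased

Claude

*Autonomous unpublished manuscript*

## Abstract

Counts over many regions of an image collection can be estimated from one shared sample of human-screened images. However, the number of samples that land in a region is random, which complicates the analysis. Perez, Maji and Sheldon proved that their $k$-DISCount estimator is unbiased given that the region receives a sample. Their proof, like earlier ones, conditions on how the samples fall and then works out a conditional distribution. We give a proof without this step. The estimation error is a sum of terms, each a mean-zero variable divided by an *independent* variable, so its mean is zero. The same representation gives the exact bias and variance. We also derive the asymptotic guarantees without the random-index limit theorem and the inverse-moment expansion used in the original analysis.

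## 1 Introduction

A detector can count objects in every image of a large collection, but its counts may be wrong. A person can count correctly, but only in a few images. The $k$-DISCount estimator of Perez, Maji and Sheldon [1] combines the two. It samples images in proportion to their detector counts, and corrects each region's detector total using the screened images from that region.

The main theorem of [1] is that this estimate has exactly the right mean, given that the region is sampled at all. This needs an argument, because the estimate is a ratio of dependent random variables and such ratios are usually biased. The customary remedy is to freeze the denominator by conditioning. One must then determine what the conditioning does to the numerator.

We use a different observation. *A sample contributes to a region only when it lies there, and then the denominator is one plus the number of other samples in the region.* That number is independent of the sample in question.

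We make three contributions. First, we prove conditional unbiasedness at full strength using only linearity of expectation and the product rule for independent variables. Second, we obtain the exact variance by squaring the same identity. Third, we give elementary proofs of the remaining claims of [1], so that all six are covered without appeal to any result of that paper.

## 2 Related Work

The closest earlier work besides [1] is by Thomas and Brunskill [2]. Their importance sampling estimator for unequal support, stated for densities, is $k$-DISCount for one region in different notation. Their Theorems 3, 4, 7 and 10 already give its conditional mean, unconditional mean and variance. Both papers follow the classical treatment of domain means and post-stratification [3, 4], which conditions on the realized sample size. We compare these proofs with ours in § 4.

Replacing a random normalizer by its leave-one-out version is a known device. Duffield, Lund and Thorup [5, Lemma 1] apply it to the threshold in priority sampling, and it is standard in proofs of false discovery rate control [6]. Centering the numerator is the usual first step in the large-sample theory of ratio estimators and self-normalized importance sampling [3, 7]. Our contribution is to combine the two for this estimator, where the cancellation is exact at every sample size.

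The auxiliary arguments are classical. The normal limit follows the ratio-estimator argument just mentioned, the allocation result is a case of Neyman allocation [3], and the inverse-moment bound uses the factorial method that goes back to Stephan [8].

## 3 Leave-One-Out Analysis of $k$-DISCount

Let $\Omega$ be a finite or countable set of units. Each unit $s$ has a true count $f(s)\ge 0$ and a detector count $g(s)>0$, and both have finite totals. Units with $f(s)=g(s)=0$ play no role and may be removed beforehand. Write $F(S)=\sum_{s\in S}f(s)$ and $G(S)=\sum_{s\in S}g(s)$.

We state the results first and prove them in Appendix A. Claims are numbered as in [1].

### 3.1 The Estimator

Draw $s_1,\dots,s_n$ independently, with $n\ge1$ and $\Pr[s_i=s]=g(s)/G(\Omega)$. Let $w_i=f(s_i)/g(s_i)$. Fix any nonempty region $S$. The guarantees concern one region at a time, so overlap with other regions is irrelevant. Abbreviate

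$$
F=F(S),\qquad G=G(S),\qquad p=G/G(\Omega),\qquad r=1-p.
$$

Let $I_i=\mathbb I[s_i\in S]$ and $N=\sum_i I_i$. The $k$-DISCount estimate of $F$ is

$$
\hat F=\frac GN\sum_{i=1}^n I_iw_i\quad\text{if }N>0,\qquad\qquad \hat F=0\quad\text{if }N=0.
$$

### 3.2 Conditional Unbiasedness

The main theorem is the following.

**Claim 1.** *For every sample size and every nonempty region, $\mathbb E[\hat F\mid N>0]=F$.*

The proof uses the *residual* and the *leave-one-out denominator* of sample $i$:

$$
X_i=I_i\,(Gw_i-F),\qquad\qquad M_i=1+\sum_{j\ne i}I_j .
$$

When $N>0$ the error $\hat F-F$ equals $\sum_i X_i/M_i$, and every term of this sum has mean zero. The same proof gives unbiasedness conditional on each positive value of $N$, and it covers control variates. The unconditional bias and the variance are treated in the appendix (Claims 4–6).

### 3.3 Sample Allocation

Define the weight variance

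$$
\sigma^2=\sigma^2(S)=\sum_{s\in S}\frac{g(s)}{G}\Big(\frac{f(s)}{g(s)}-\frac FG\Big)^2 .
$$

We assume it is finite wherever it appears, which is automatic for finite $\Omega$. The single-region estimator DISCount averages $Gw_i$ over $m$ independent draws from $S$ alone, made in proportion to $g$. Its variance is therefore $G^2\sigma^2/m$.

**Claim 2.** *Let $S_1,\dots,S_k$ be a partition of $\Omega$ whose parts have a common weight variance $\sigma^2$. Among positive allocations with $\sum_i n_i=n$, the total DISCount variance $\sum_i G(S_i)^2\sigma^2/n_i$ is smallest at $n_i=nG(S_i)/G(\Omega)$.*

As in [1], the $n_i$ are treated as real numbers. The optimum is the allocation that $k$-DISCount makes in expectation.

### 3.4 Confidence Intervals

For $N>0$, let $\hat\sigma^2=\frac1N\sum_i I_i(w_i-\hat F/G)^2$. Normal confidence intervals with standard error $G\hat\sigma/\sqrt N$ rest on the following limit.

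**Claim 3.** *If $\sigma^2>0$, then as $n\to\infty$,*

$$
\frac{\hat F-F}{G\hat\sigma/\sqrt N}\ \xrightarrow{D}\ \mathcal N(0,1).
$$

*The ratio may be given any value when $N=0$ or $\hat\sigma=0$.*

The condition $\sigma^2>0$ is implicit in [1]. Without it the ratio is $0/0$ whenever $N>0$.

## 4 Comparison with Earlier Proofs

**Unbiasedness needs no conditional distribution.** The proof in [1] conditions on $N=m$. It then uses a lemma on indicators, a conditional independence statement, exchangeability to find $\Pr[s_i\in S\mid N=m]$, and the law of $s_i$ given $s_i\in S$. The proof in [2] conditions on $N=m$, reorders the sample, and integrates against the conditional law.

The shortest version of this classical argument that we know conditions on all of $I_1,\dots,I_n$. It identifies the conditional law of the retained samples, applies the unbiasedness of importance sampling under that law, and averages over the possible indicators.

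Our proof keeps only the one-sample calculation that all of these contain, here in the form $\mathbb E[X_i]=0$. The other steps are replaced by the fact that $M_i=N$ when $s_i\in S$. The classical argument is already brief, so the saving over it is in ingredients more than in lines.

**Unbiasedness needs no symmetry.** The samples are never permuted and need not be identically distributed. For example, the proof of Claim 1 still applies if each $s_i$ is drawn in proportion to $g$ from its own fixed domain $\Omega_i\supseteq S$.

**The asymptotics need no specialized theorems.** For Claim 3, [1] invokes a limit theorem for randomly indexed sequences [9, Theorem 3.5.1]. Our sums always have exactly $n$ terms, so the ordinary central limit theorem applies. For the asymptotic variance, [1] invokes an expansion of inverse binomial moments [10]. We prove a finite-sample bound directly.

## 5 Discussion and Conclusion

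The random denominator of $k$-DISCount causes no conditional bias because each sample is, in effect, divided by a number that does not depend on it. This one fact determines both the mean and the variance. The argument relies on independent draws and a fixed budget $n$, as do the claims of [1]. It does not address stopping rules that depend on the screened counts.

## A Derivations

### A.1 Conditional Unbiasedness

***Proof of Claim 1.*** If $s_i\in S$ then $M_i=N$, and otherwise $X_i=0$. Hence

$$
D:=(\hat F-F)\,\mathbb I[N>0]=\sum_{i=1}^n\frac{X_i}{M_i}. \tag{1}
$$

Each numerator has mean

$$
\mathbb E[X_i]=\sum_{s\in S}\frac{Gf(s)-Fg(s)}{G(\Omega)}=\frac{GF-FG}{G(\Omega)}=0 .
$$

It is also independent of the bounded factor $1/M_i$, which involves only the other samples. So $\mathbb E[D]=0$, and dividing by $\Pr[N>0]$ gives the claim. $\square$

**Given the sample size.** For $m\ge1$, the reasoning behind (1) gives

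$$
(\hat F-F)\,\mathbb I[N=m]=\frac1m\sum_i X_i\,\mathbb I[M_i=m].
$$

Each term again has mean zero, so $\mathbb E[\hat F\mid N=m]=F$ whenever $\Pr[N=m]>0$.

**Control variates.** The sign of $f$ was never used. For absolutely summable $h$, apply Claim 1 to $f-h$ and add $H=\sum_{s\in S}h(s)$. The resulting estimate has conditional mean $(F-H)+H=F$.

**Claim 4.** *The unconditional bias is $\mathbb E[\hat F]-F=-Fr^n$.*

***Proof.*** Take expectations in $\hat F=D+F\,\mathbb I[N>0]$, using $\mathbb E[D]=0$ and $\Pr[N=0]=r^n$. $\square$

The factor $F$ is missing from the statement in [1], although it appears in the proof there.

### A.2 Optimal Allocation

***Proof of Claim 2.*** Let $p_i=G(S_i)/G(\Omega)$. The total variance is $\sigma^2G(\Omega)^2\sum_i p_i^2/n_i$. Since $\sum_i p_i=1$ and $\sum_i n_i=n$, expanding the squares shows that

$$
\sum_i\frac{p_i^2}{n_i}=\frac1n+\sum_i\frac{(n_i-np_i)^2}{n^2n_i}.
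$$

The last sum is nonnegative and vanishes at $n_i=np_i$. $\square$

### A.3 Variance

The definitions of $X_i$ and $\sigma^2$ give

$$
\mathbb E[X_i^2]=p\,G^2\sigma^2=G^2\sigma^2\,\mathbb E[I_i]. \tag{2}
$$

The sum $\sum_i I_i/M_i^2$ equals $1/N$ when $N>0$ and is zero otherwise. Denote its mean by

$$
a_n=\sum_{i=1}^n\mathbb E\Big[\frac{I_i}{M_i^2}\Big]=(1-r^n)\,\mathbb E\Big[\frac1N\,\Big|\,N>0\Big]=\sum_{j=1}^n\frac1j\binom nj p^jr^{n-j}. \tag{3}
$$

**Claim 5.** *For every $n\ge1$, $\operatorname{Var}(\hat F)=G^2\sigma^2a_n+F^2r^n(1-r^n)$.*

**Claim 6.** *With $\lambda=np$,*

$$
\Big(\frac{\lambda}{\lambda+1}\Big)^2\le\lambda a_n\le1+\frac3\lambda .
$$

*Consequently $n\operatorname{Var}(\hat F)\to G^2\sigma^2/p$. If $\sigma^2>0$, the ratio of $\operatorname{Var}(\hat F)$ to the variance of DISCount with $\lceil np\rceil$ samples tends to one.*

***Proof of Claim 5.*** Square (1). Since $M_i=M_j$ whenever $X_iX_j\neq0$,

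$$
D^2=\sum_{i,j}X_i\cdot\frac{X_j}{M_i^2}.
$$

For $j\ne i$ the second factor does not involve $s_i$, so the term has mean zero. For the diagonal terms, independence together with (2) and (3) gives

$$
\mathbb E[D^2]=G^2\sigma^2\sum_i\mathbb E[I_i]\,\mathbb E[M_i^{-2}]=G^2\sigma^2a_n .
$$

The two summands of $\hat F=D+F\,\mathbb I[N>0]$ are uncorrelated, because $D\,\mathbb I[N>0]=D$ has mean zero. The second has variance $F^2r^n(1-r^n)$, and adding the two variances gives the formula. $\square$

***Proof of Claim 6.*** By (3) and independence, $a_n=\lambda\,\mathbb E[M_1^{-2}]$. Since $\mathbb E[M_1]\le\lambda+1$, Jensen's inequality gives the lower bound.

For the upper bound, every $j\ge1$ satisfies

$$
\frac1j\le\frac1{j+1}+\frac3{(j+1)(j+2)}.
$$

Also, for $\ell=1,2$, the binomial theorem gives

$$
\mathbb E\Big[\frac1{(N+1)\cdots(N+\ell)}\Big]
=\frac{\sum_{j=0}^n\binom{n+\ell}{j+\ell}p^{j+\ell}r^{n-j}}{(n+1)\cdots(n+\ell)\,p^\ell}\le\frac1{\lambda^{\ell}} .
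$$

Thus $a_n\le1/\lambda+3/\lambda^2$.

The two bounds show that $na_n\to1/p$. Since $nr^n\to0$, Claim 5 gives $n\operatorname{Var}(\hat F)\to G^2\sigma^2/p$. The correspondingly scaled DISCount variance, $nG^2\sigma^2/\lceil np\rceil$, has the same limit. $\square$

### A.4 Confidence Intervals

***Proof of Claim 3.*** Let $T=\sum_{i=1}^nX_i$ and $Q=\sum_{i=1}^nX_i^2$. When $N>0$ we have $\hat F-F=T/N$ and $G^2\hat\sigma^2=Q/N-(T/N)^2$. Set

$$
V=\frac{NG^2\hat\sigma^2}{n}=\frac Qn-\frac{(T/n)^2}{N/n},
$$

with $V=0$ when $N=0$. Whenever $V>0$,

$$
\frac{\hat F-F}{G\hat\sigma/\sqrt N}=\frac{T/\sqrt n}{\sqrt V}.
$$

The $X_i$ are i.i.d. with mean zero and, by (2), variance $v=pG^2\sigma^2>0$. By the law of large numbers, $Q/n\to v$, $T/n\to0$ and $N/n\to p$ in probability. Hence $V\to v$ in probability, and in particular $\Pr[V>0]\to1$. The central limit theorem gives $T/\sqrt n\xrightarrow{D}\mathcal N(0,v)$, and Slutsky's lemma completes the proof. $\square$
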